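# Sign-Rank and k-Partite Consensus for Multi-Topic Signed Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly connected signed networks whose agents are split into $k$ clusters, with a prescribed pattern of friendly and hostile relations among the clusters. Each agent holds opinions on $m$ topics and follows a linear DeGroot-type law in which only its own $m\times m$ stubbornness matrix may be designed. We prove that a rule using cluster labels and weights, but no agent identifiers, can achieve $k$-partite consensus on all networks with a given pattern if and only if $m$ is at least the *sign-rank* of the pattern. In that case an explicit local rule works for all weights and all constant communication delays. For symmetric patterns and rules that look a bounded number of hops away, the threshold is unchanged if only undirected networks are considered.

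Sign-rank one is structural balance. For clustering balance the threshold is $\min\{k-1,3\}$, so three topics suffice for any number of clusters. On undirected clustering balanced networks they also suffice under time-varying weights, provided that the persistent edges form a connected graph.

## I. Introduction

A signed graph records who trusts and who distrusts whom in a social network. Its basic link with opinion dynamics is Altafini's theorem [3]. If the graph is strongly connected and structurally balanced, so that it splits into at most two hostile camps, the signed Laplacian flow leads each camp to a common decision. If it is strongly connected but unbalanced, all opinions vanish. The protocol needs no tuning, since each agent computes its self-weight from its own links.

Many social structures are not of this kind. Davis's clustering balance [7] allows any number of mutually hostile clusters, and other models add ranks [15]. De Pasquale and Valcher asked whether every cluster can still reach a decision when the interaction weights are given and only the self-weights, or *stubbornness degrees*, may be chosen. They found sufficient conditions for $k$ clusters with homogeneous weights [8], and for three clusters without homogeneity [9]. Both results need a "close friendship" hypothesis, and neither design is fully distributed. Three problems are left open in [9]: arbitrary $k$, weaker hypotheses on the graph, and a distributed choice of stubbornness.

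Other routes to cluster consensus constrain or replace the interactions. They require the weights between clusters to sum to zero [22], or place complex numbers [21] or matrices [17] on the edges. Shao and Pan [19] tune scalar self-loops, but the local choice that restores diagonal dominance sends an unbalanced network to zero. Thota et al. [20] obtain bounded limits on networks with two prescribed groups by adding a memory state.

We keep the given scalar interaction weights, as in [8], [9], and let opinions concern $m$ interdependent topics, as in [23]. Stubbornness then becomes an $m\times m$ matrix. We determine how many topics a distributed design needs if it must work on all strongly connected networks with a given pattern of relations. The answer is the sign-rank of the pattern, a parameter from communication complexity [1], [18].

- If $m$ is at least the sign-rank, a Laplacian-type formula achieves $k$-partite consensus on all these networks, for all constant delays (Theorem 3).
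- If $m$ is smaller, every rule without identifiers leaves one of these networks exponentially unstable or without a nonzero equilibrium. For symmetric patterns, rules of finite horizon already fail to achieve consensus on some undirected network (Theorem 6).
- The sign-rank of a single network is characterised by two robustness properties (Theorem 5).

For clustering balance the threshold is $\min\{k-1,3\}$. Hence, with constant scalar stubbornness and $k\ge3$, no rule without identifiers meets the three goals of [9] on all networks. With three topics, one formula meets them all.

Several tools are borrowed: graph fibrations from anonymous distributed computing [4], [6], the passage from delays to independent phases [12], frequency-domain diagonal dominance [16], and a convergence argument for paracontractions [10]. The values of the sign-rank that we use are also known [2]. To our knowledge, its role in consensus is new.

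Section II states the problem and Section III constructs the protocol. Section IV proves the converse results. Section V treats time-varying weights and clustering balance.

**Preliminaries.** We write $[1,n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\rho(X)$ for the spectral radius of $X$. Hurwitz's theorem states that a locally uniform limit of zero-free holomorphic functions on a domain is zero-free or identically zero. We also use the following standard facts.

**Lemma 1.**

i) Let $X\in\mathbb C^{n\times n}$. If $\rho(X)\le1$, then $|\operatorname{tr}X^h|\le n$ for all $h\geq 1$. Conversely, if these traces are bounded, then $\rho(X)\le1$.

ii) Given finitely many vectors of $\mathbb R^m$, either a nontrivial nonnegative combination of them vanishes, or some vector has positive inner product with each of them.

iii) Let $\mathcal K\ne U$ be a convex cone spanning a finite-dimensional real space $U$. Let $\mathcal K^*$ be the cone of linear functionals on $U$ that are nonnegative on $\mathcal K$. Then $\mathcal K^*\neq\{0\}$, and its nonzero elements are positive on the interior of $\mathcal K$. Every invertible linear map sending $\mathcal K^*$ into itself has a positive eigenvalue.

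For the converse in i), bounded traces imply that $\sum_{h\ge0}\zeta^h\operatorname{tr}X^h=\sum_\lambda(1-\lambda\zeta)^{-1}$ has no pole in $|\zeta|<1$. Part ii) is Gordan's alternative. Part iii) follows from separation and the Perron–Frobenius theorem for closed pointed cones [5, Ch. 1].

## II. k-partite consensus: Problem statement

A *network* has $N$ agents and a real adjacency matrix $\mathcal A=[a_{ij}]$ with zero diagonal. If $a_{ij}\ne0$, there is an arc $j\to i$, and we say that $i$ *listens to* $j$. A *pattern* is an irreducible matrix $S\in\{-1,0,1\}^{k\times k}$, $k\ge2$, with unit diagonal.

**Assumption 1 on the communication structure.** The network is strongly connected, and its agents are partitioned into nonempty clusters $\mathcal V_1,\dots,\mathcal V_k$. Writing $c(i)$ for the cluster of $i$, we have $\operatorname{sgn}a_{ij}=S_{c(i)c(j)}$ whenever $a_{ij}\ne0$.

We call such a network an *$S$-network*. It is *undirected* if $\mathcal A=\mathcal A^\top$. Clusters need not be internally connected. Clustering balance is the case $S=2I-\mathbf 1\mathbf 1^\top$. Every strongly connected network with $N\ge2$ is an $S$-network for $S=I+\operatorname{sgn}\mathcal A$, with singleton clusters.

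Agent $i$ has opinion $\mathbf x_i\in\mathbb R^m$ and stubbornness matrix $D_i\in\mathbb R^{m\times m}$. With $\mathcal D=\operatorname{diag}\{D_1,\dots,D_N\}$, the dynamics is
$$\dot{\mathbf x}=-\mathcal M\mathbf x,\qquad \mathcal M=\mathcal D-\mathcal A\otimes I_m. \tag{1}$$
For $m=1$ this is the protocol of [8], [9]. More generally, a *timing* consists of constants $\theta_i>0$ and $\tau_{ij}\ge0$, and gives
$$\theta_i\dot{\mathbf x}_i(t)=-D_i\mathbf x_i(t)+\sum_j a_{ij}\mathbf x_j(t-\tau_{ij}). \tag{2}$$
Set $\Theta=\operatorname{diag}\{\theta_iI_m\}$. For complex numbers $z=(z_{ij})$ indexed by the arcs, set $\mathcal A(z)=[z_{ij}a_{ij}]\otimes I_m$. The characteristic function of (2) is
$$\chi(s)=\det\big(s\Theta+\mathcal D-\mathcal A((e^{-s\tau_{ij}}))\big).$$
The system is *exponentially unstable* if $\chi$ has a zero with positive real part. Unless a timing is mentioned, we refer to (1).

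**Definition 1.** The system reaches *$k$-partite consensus* if every solution converges, agents in the same cluster have the same limit, and the limit is not zero for all solutions.

For (1), the limit is then nonzero for almost every initial condition. Moreover, $\ker\mathcal M$ is nonzero and consists of vectors that are constant on each cluster.

The *view of depth $r$* of agent $i$ is the tree of walks of length at most $r$ that end at $i$. It is marked with weights and cluster labels, but not with the names of the agents. An *anonymous rule* assigns $D_i$ as an arbitrary function of the view of infinite depth. It has *finite horizon* if it depends only on the view of some fixed finite depth. No continuity is assumed.

**Definition 2.** A *realisation* of $S$ in $\mathbb R^m$ is a family of vectors $\mathbf v_p,\mathbf w_p\in\mathbb R^m$, $p\in[1,k]$, such that $g_{pq}:=\mathbf w_p^\top\mathbf v_q$ satisfies
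$$g_{pp}=1,\qquad S_{pq}\,g_{pq}>0\quad\text{whenever }S_{pq}\ne0.$$
The *sign-rank* $\operatorname{srank}S$ is the least $m$ for which a realisation exists.

Zero entries of $S$ impose no constraint, and $g_{pp}>0$ suffices after rescaling. Sign-rank one means that every nonzero $S_{pq}$ equals $\sigma_p\sigma_q$ for suitable signs $\sigma_p$, which is structural balance.

## III. k-partite consensus: Problem solution

Fix a realisation of $S$ in $\mathbb R^m$ and let $Q_p=I-\mathbf v_p\mathbf w_p^\top$. We propose the rule
$$D_i=\sum_j a_{ij}E_{c(i)c(j)}, \tag{3}$$
where
$$E_{pq}=\mathbf v_q\mathbf w_p^\top+\kappa\, g_{pq}Q_p. \tag{4}$$
An agent needs only its own label, its incoming weights and the labels of the agents it listens to. For $m=1$ and $\mathbf v_p=\mathbf w_p=\pm1$, we recover Altafini's choice $D_i=\sum_j|a_{ij}|$.

To specify $\kappa$, choose invertible matrices $T_q$ with $T_q\mathbf 1=\mathbf v_q$, such that every column $\mathbf t$ of $T_q$ satisfies $S_{pq}\mathbf w_p^\top\mathbf t>0$ whenever $S_{pq}\neq0$. For instance, take $T_q=\frac1m\mathbf v_q\mathbf 1^\top+\varepsilon B_q$ with $\varepsilon>0$ small, where $B_q\mathbf 1=0$ and $B_q$ maps $\mathbf 1^\perp$ onto $\mathbf v_q^\perp$. We require
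$$\kappa\ge1+3\mu_0,\qquad \mu_0:=\max\frac{\|T_p^{-1}Q_p\mathbf t\|_\infty}{|\mathbf w_p^\top\mathbf t|}, \tag{5}$$
where the maximum is over the pairs with $S_{pq}\ne0$ and the columns $\mathbf t$ of $T_q$. This bound does not depend on the network.

For $i\in\mathcal V_p$, put $\mathbf h_i=\sum_ja_{ij}\mathbf v_{c(j)}$ and $\delta_i=\mathbf w_p^\top\mathbf h_i>0$. Then
$$D_i=\mathbf h_i\mathbf w_p^\top+\kappa\delta_iQ_p,\qquad D_i\mathbf v_p=\mathbf h_i. \tag{6}$$
In the bases $T_p$, every link behaves as a low-pass filter with positive static gain.

**Lemma 2.** Let (5) hold, and let $i\in\mathcal V_p$ listen to $j\in\mathcal V_q$. The eigenvalues of $D_i$ belong to $\{\delta_i,\kappa\delta_i\}$, and each entry of $a_{ij}T_p^{-1}(sI+D_i)^{-1}T_q$ has the form
$$f\cdot\frac{\delta_i+\eta s}{\delta_i+s}\cdot\frac{\kappa\delta_i}{\kappa\delta_i+s},\qquad f>0,\quad -1\le\eta\le1. \tag{7}$$

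*Proof.* Write $\delta=\delta_i$. Applying $\mathbf w_p^\top$ and $Q_p$ to $(sI+D_i)\mathbf x=\mathbf u$ gives
$$\mathbf x=\frac{\mathbf w_p^\top\mathbf u}{s+\delta}\,\mathbf v_p+\frac1{s+\kappa\delta}\Big(Q_p\mathbf u-\frac{\mathbf w_p^\top\mathbf u}{s+\delta}\,Q_p\mathbf h_i\Big).$$
This proves the claim on the eigenvalues.

Take $\mathbf u=a_{ij}\mathbf t$, with $\mathbf t$ a column of $T_q$, and put $b=\mathbf w_p^\top\mathbf u>0$. Fix a row index. In that row, $T_p^{-1}Q_p\mathbf u$ has entry $b\mu$ with $|\mu|\le\mu_0$. Summing the vectors $\mathbf u$ over all neighbours and columns gives $\mathbf h_i$, and summing the numbers $b$ gives $\delta$. So the entry of $T_p^{-1}Q_p\mathbf h_i$ is $\delta\nu$ with $|\nu|\le\mu_0$.

Since $T_p^{-1}\mathbf v_p=\mathbf 1$, the entry of $T_p^{-1}\mathbf x$ is
$$b\,\frac{(1+\mu)s+(\kappa+\mu-\nu)\delta}{(s+\delta)(s+\kappa\delta)}.$$
By (5), $\kappa+\mu-\nu\ge1+\mu_0\ge|1+\mu|$. This gives (7) with $\eta=(1+\mu)/(\kappa+\mu-\nu)$. ∎

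**Theorem 3.** Under the rule (3)–(5), every $S$-network reaches $k$-partite consensus for every timing. More precisely, for every solution of (2) there is $\alpha\in\mathbb R$ such that $\mathbf x_i(t)\to\alpha\mathbf v_{c(i)}$ exponentially for all $i$. Moreover, deleting any one arc, with $\mathcal D$ unchanged, makes $\mathcal M$ nonsingular.

*Proof.* Let $P(s)$ be the matrix with blocks
$$P_{ij}(s)=e^{-s\tau_{ij}}a_{ij}T_{c(i)}^{-1}(\theta_isI+D_i)^{-1}T_{c(j)}.$$
Then $\chi(s)=\det(s\Theta+\mathcal D)\det(I-P(s))$, and the first factor has no zero with $\operatorname{Re}s\ge0$. By Lemma 2, $P_{ij}(0)$ has positive entries for every arc $j\to i$. By (6), $P(0)\mathbf 1=\mathbf 1$. Hence $P(0)$ is an irreducible stochastic matrix.

Let $\operatorname{Re}s\ge0$ and $s\ne0$. The first fraction in (7) has modulus at most one, and the second has modulus less than one. Thus $\|P(s)\|_\infty<1$, and $\chi(s)\ne0$.

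At $s=0$, every nonzero entry of $P_{ij}$ has logarithmic derivative
$$-\tau_{ij}-\theta_i(1-\eta+\kappa^{-1})/\delta_i<0.$$
The adjugate of $I-P(0)$ is a nonzero multiple of $\mathbf 1\pi^\top$, where $\pi$ is the positive left Perron vector. So the derivative of $\det(I-P(s))$ at $0$ is a nonzero multiple of $\pi^\top P'(0)\mathbf 1<0$.

Therefore $0$ is a simple zero of $\chi$, and the only zero in the closed right half-plane. By the spectral decomposition for retarded equations [13, Ch. 7], every solution converges exponentially to a constant solution. The constant solutions are the multiples of $(\mathbf v_{c(i)})_i$.

Finally, deleting an arc sets a positive block of the irreducible matrix $P(0)$ to zero. Its spectral radius then drops below one, so $\mathcal M$ becomes nonsingular. ∎

When $\alpha\ne0$, hostile clusters reach different decisions, because $\mathbf w_p^\top\mathbf v_p>0>\mathbf w_p^\top\mathbf v_q$.

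## IV. Necessity of the sign-rank condition

We begin with a single strongly connected network $\mathcal G$ with $N\ge2$ agents and given matrices $D_i$.

A *partial replica* of $\mathcal G$ is a finite network $\Gamma$ in which every agent has a *type* in $[1,N]$, subject to the following condition. An agent of type $i$ listens to at most one agent of type $j$, only if $a_{ij}\ne0$, and with weight $a_{ij}$. It is a *replica* if each agent of type $i$ listens to exactly one agent of type $j$ whenever $a_{ij}\neq 0$. Replicas are the fibrations of [6]. Agents of type $i$ use $D_i$, which defines $\mathcal D_\Gamma$ and the dynamics on $\Gamma$.

**Lemma 4.** Suppose that no strongly connected replica of $\mathcal G$ is exponentially unstable. Then no $D_i$ has an eigenvalue in $(-\infty,0]$, and every partial replica $\Gamma$ satisfies
$$\rho(R_\Gamma)\le1,\qquad R_\Gamma:=\mathcal D_\Gamma^{-1}(\mathcal A_\Gamma\otimes I_m).$$

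*Proof. Step 1: rescaling the arcs.* Let $\Lambda$ be a strongly connected replica with $n$ agents, and put $\mathcal M(z)=\mathcal D_\Lambda-\mathcal A_\Lambda(z)$. Suppose first that $z_{uu'}=\omega^{\,l_{uu'}}$, where $\omega=e^{2\pi\mathrm i/L}$ and the $l_{uu'}$ are integers.

Form the network with agents $(u,l)$, $l\in\mathbb Z_L$, in which $(u,l)$ listens to $(u',l+l_{uu'})$ whenever $u$ listens to $u'$. This is a replica. A closed walk of $\Lambda$, repeated $L$ times, lifts to closed walks. So every arc lies on a closed walk, and the network is a disjoint union of strongly connected replicas. An eigenvector $\mathbf x$ of $\mathcal M(z)$ gives the eigenvector $(\omega^l\mathbf x_u)$ of this network, with the same eigenvalue. Hence the eigenvalues of $\mathcal M(z)$ have nonnegative real parts, and
$$|\operatorname{tr}e^{-h\mathcal M(z)}|\le mn,\qquad h=1,2,\dots$$
By continuity, this holds whenever all $|z_{uu'}|=1$. By the maximum principle, applied one variable at a time, it holds whenever all $|z_{uu'}|\le1$. By Lemma 1 i), the eigenvalues of $\mathcal M(z)$ have nonnegative real parts for all these $z$.

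*Step 2: completion.* Every strongly connected partial replica $\Gamma$, including a single agent, is contained in a strongly connected replica. Indeed, suppose that an agent $u$ of type $i$ lacks its neighbour of type $j$. Take the disjoint union of $\Gamma$ and $\mathcal G$. Add new agents forming a path $u\to u_1\to\dots\to u_l$ whose types follow a path from $i$ to $j$ in $\mathcal G$. Replace the arc $j\to i$ of $\mathcal G$ by $u_l\to i$. Finally, supply all missing neighbours from $\mathcal G$. The removed arc is replaced by the path $j\to u\to\dots\to u_l\to i$, so the resulting replica is strongly connected.

*Step 3.* Apply Step 1 to this completion, with $z=\zeta$ on the arcs of $\Gamma$ and $z=0$ elsewhere. We obtain
$$\det(sI+\mathcal D_\Gamma-\zeta\,\mathcal A_\Gamma\otimes I_m)\ne0\qquad(s>0,\ |\zeta|\le1).$$
This extends to every partial replica, since the matrix is block triangular with respect to the strongly connected components. Taking $\zeta=0$ excludes negative eigenvalues of the $D_i$. Letting $\zeta$ vary gives
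$$\rho\big((sI+\mathcal D_\Gamma)^{-1}(\mathcal A_\Gamma\otimes I_m)\big)<1\qquad(s>0). \tag{8}$$
Let $\Gamma$ be a directed cycle of $\mathcal G$. Then $\mathcal A_\Gamma$ is invertible, and (8) implies $|\det(sI+\mathcal D_\Gamma)|>|\det\mathcal A_\Gamma|^m$. Letting $s\to0$ shows that $\mathcal D_\Gamma$ is invertible. Every agent lies on a cycle, so all $D_i$ are invertible. Now let $s\to0$ in (8) for arbitrary $\Gamma$. ∎

**Theorem 5.** For a strongly connected network $\mathcal G$ with $N\ge2$ agents, and for $m\ge1$, the following are equivalent.

a) $\operatorname{srank}(I+\operatorname{sgn}\mathcal A)\le m$.

b) There are $D_i\in\mathbb R^{m\times m}$ such that $\mathcal M$ is singular and no strongly connected replica of $\mathcal G$ is exponentially unstable.

c) There are $D_i\in\mathbb R^{m\times m}$ such that $\mathcal M$ is singular, deleting any one arc makes it nonsingular, and no timing makes (2) exponentially unstable.

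The condition on deleted arcs in c) says that the design ignores no link.

*Proof.* Theorem 3, with $S=I+\operatorname{sgn}\mathcal A$, shows that a) implies c). It also gives b), because strongly connected replicas are $S$-networks on which (3) returns the same matrices.

**b) implies a).** By Lemma 4, we may define $R=R_{\mathcal G}$, with blocks $R_{ij}=a_{ij}D_i^{-1}$. Choose $\mathbf x\ne0$ with $R\mathbf x=\mathbf x$. For a walk $\gamma:i_n\to\dots\to i_0$ of length $|\gamma|=n\ge1$, put
$$R_\gamma=R_{i_0i_1}\cdots R_{i_{n-1}i_n}.$$
Let $\mathcal K_i$ be the set of finite nonnegative combinations of the vectors $R_\gamma\mathbf x_j$, where $j$ is any agent and $\gamma$ is a walk from $j$ to $i$. Let $U_i$ be its span.

We have $\mathbf x_i\in\mathcal K_i$, and $R_{ij}\mathcal K_j\subseteq\mathcal K_i$ for each arc. These $R_{ij}$ are invertible and $\mathcal G$ is strongly connected. So all the $U_i$ have the same dimension, and
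$$U_j=D_iU_i\quad\text{for every arc }j\to i. \tag{9}$$
We show **(A)** that $\mathcal K_i\ne U_i$ for all $i$, and **(B)** that these cones yield a realisation.

*Proof of (A).* If $\mathcal K_j=U_j$ for one $j$, then (9) propagates this equality to all agents. So $-\mathbf x_i\in\mathcal K_i$ for all $i$. Let $\widehat R_\gamma$ be the $mN\times mN$ matrix whose only nonzero block is $R_\gamma$, in position $(i_0,i_n)$. Then there is a finite sum
$$-\mathbf x=\sum_\gamma\alpha_\gamma\widehat R_\gamma\mathbf x,\qquad\alpha_\gamma>0.$$
Take $\ell$ larger than all the lengths that occur, and put
$$F_\gamma=R^\ell-\widehat R_\gamma R^{\ell-|\gamma|},\qquad \alpha=\sum_\gamma\alpha_\gamma,\qquad F=\sum_\gamma\frac{\alpha_\gamma}{\alpha}F_\gamma .$$
Then $F\mathbf x=(1+\alpha^{-1})\mathbf x$, so the traces of the powers of $F$ are unbounded. They are convex combinations of traces of products of the $F_\gamma$. By Lemma 1 i), some product $\Pi=F_{\gamma_h}\cdots F_{\gamma_1}$ has $\rho(\Pi)>1$.

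We now realise $\Pi$ in a partial replica. Build a layered network whose layer $0$ has one input agent of each type. For $l\in[1,\ell]$, the agents of layer $l$ are the walks of length $\ell-l$ in $\mathcal G$, and the type of a walk is its initial agent. For each arc $j\to i$, a walk $\beta$ of type $i$ listens to the extended walk $j\to\beta$ if $l\ge2$, and to input $j$ if $l=1$. Layer $\ell$ has one output agent of each type.

Multiplying the blocks $R_{ij}$ along paths and summing gives the gain $R^\ell$ from inputs to outputs. The agent $\gamma$ has exactly one outgoing arc, and deleting that arc changes the gain to $F_\gamma$.

Connect the networks for $\gamma_1,\dots,\gamma_h$ in a ring, identifying the outputs of each with the inputs of the next. The result is a partial replica $\Gamma$ with $h\ell$ cyclically arranged layers. The matrix $R_\Gamma^{h\ell}$ is block diagonal and has $\Pi$ as a block. So $\rho(R_\Gamma)>1$, which contradicts Lemma 4.

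*Proof of (B).* By Lemma 1 iii), each $\mathcal K_i^*$ is nonzero. Consider any nonzero $\phi_i\in\mathcal K_i^*$, any $\mathbf v_i$ in the interior of $\mathcal K_i$ relative to $U_i$, and any $\mathbf w_i\in\mathbb R^m$ with
$$\mathbf w_i^\top\mathbf y=\phi_i(D_i^{-1}\mathbf y)\qquad\text{for all }\mathbf y\in D_iU_i. \tag{10}$$
For each arc $j\to i$, the functional $\phi_i\circ R_{ij}$ is a nonzero element of $\mathcal K_j^*$, by (9). Hence
$$a_{ij}\mathbf w_i^\top\mathbf v_j=\phi_i(R_{ij}\mathbf v_j)>0.$$
It remains to arrange that $\mathbf w_i^\top\mathbf v_i>0$, which we do separately for each $i$.

If $D_iU_i\ne U_i$, then $U_i\cap D_iU_i$ is a proper subspace of $U_i$. Choose $\mathbf v_i$ outside it. Then (10) leaves $\mathbf w_i^\top\mathbf v_i$ free, and we set it equal to $1$.

If $D_iU_i=U_i$, then $\mathbf w_i^\top\mathbf v_i=\phi_i(D_i^{-1}\mathbf v_i)$. Were this nonpositive for all choices, the map $\phi\mapsto-\phi\circ D_i^{-1}$ would send $\mathcal K_i^*$ into itself. By Lemma 1 iii), $D_i$ would have a negative eigenvalue, contrary to Lemma 4. This proves a).

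**c) implies a).** We first show that
$$\det(\Theta+\mathcal D-\mathcal A(z))\ne0\quad\text{if all }\theta_i>0\text{ and all }|z_{ij}|<1. \tag{11}$$
Fix $\Theta$. As all delays tend to infinity, $\chi(s)\to\det(s\Theta+\mathcal D)$ locally uniformly in $\operatorname{Re}s>0$. By Hurwitz's theorem, $R(s,z):=(s\Theta+\mathcal D)^{-1}\mathcal A(z)$ has no pole there.

Let all $|z_{ij}|=1$, and let $\omega>0$ be such that $\mathrm i\omega\Theta+\mathcal D$ is invertible. Choose $\tau_{ij}\ge0$ with $e^{-\mathrm i\omega\tau_{ij}}=z_{ij}$, and use the delays $\tau_{ij}+L_n$, where $L_n=2\pi n/\omega$. As $n\to\infty$,
$$\chi(\mathrm i\omega+u/L_n)\to\det\big(\mathrm i\omega\Theta+\mathcal D-e^{-u}\mathcal A(z)\big)$$
locally uniformly in $\operatorname{Re}u>0$. The limit is nonzero for large real $u$, so it is zero-free. This means that $\rho(R(\mathrm i\omega,z))\le1$. Negative $\omega$ are covered by conjugation.

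Thus the rational function $s\mapsto\operatorname{tr}R(s,z)^h$ is bounded by $mN$ on the imaginary axis, and it vanishes at infinity. The maximum principle, first in $s$ and then in $z$, gives $|\operatorname{tr}R(1,z)^h|\le mN$ whenever all $|z_{ij}|\le1$. So $\rho(R(1,z))\le1$ for these $z$. Since $R(1,z)$ is linear in $z$, (11) follows.

Now take $0\neq\mathbf v\in\ker\mathcal M$ and fix $i$. Suppose that
$$\alpha_0\mathbf v_i+\sum_{j:\,a_{ij}\ne0}\alpha_ja_{ij}\mathbf v_j=0 \tag{12}$$
with nonnegative coefficients, not all zero. We may assume that $\alpha_l>0$ for some neighbour $l$. Otherwise $\mathbf v_i=0$, and $\sum_ja_{ij}\mathbf v_j=D_i\mathbf v_i=0$ is another such relation.

For small $\varepsilon>0$, set $\theta_i=\varepsilon\alpha_0$, and set $z_{ij}=1-\varepsilon\alpha_j$ on the arcs entering $i$. Set all other $\theta$'s to $0$ and all other $z$'s to $1$. By (12), the matrix in (11) annihilates $\mathbf v$.

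Regard its determinant as a function of $z_{il}$ alone on the open unit disc. By (11), it is a locally uniform limit of zero-free functions. It vanishes at $1-\varepsilon\alpha_l$, so it vanishes identically. Setting $z_{il}=0$ and letting $\varepsilon\to0$ shows that $\mathcal M$ stays singular when the arc $l\to i$ is deleted. This contradicts c).

So no relation (12) exists. Lemma 1 ii) gives $\mathbf w_i$ with $\mathbf w_i^\top\mathbf v_i>0$ and $a_{ij}\mathbf w_i^\top\mathbf v_j>0$ for all arcs $j\to i$. ∎

We can now state the main result.

**Theorem 6.** For a pattern $S$ and $m\ge1$ topics, the following are equivalent.

i) $\operatorname{srank}S\le m$.

ii) For suitable matrices $E_{pq}$, the rule (3) achieves $k$-partite consensus on every $S$-network, for every timing.

iii) Under some anonymous rule, every $S$-network with weights $\pm1$ has a nonzero equilibrium and is not exponentially unstable.

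If $S$ is symmetric, they are also equivalent to:

iv) Some anonymous rule of finite horizon achieves $k$-partite consensus on every undirected $S$-network.

*Proof.* Theorem 3 shows that i) implies ii), and ii) clearly implies iii) and iv).

Assume iii), and let $\mathcal G$ have adjacency matrix $S-I$. Its strongly connected replicas are $S$-networks with weights $\pm1$. An agent of type $p$ in a replica has the same view as agent $p$ of $\mathcal G$, and so receives the same matrix. Thus b) of Theorem 5 holds, which gives i).

Assume iv), with horizon $r\ge1$. Call an undirected $S$-network a *test network* if it contains a copy of $\mathcal G$ and a cycle of length at least three inside $\mathcal V_1$. For a test network $\mathcal H$, let $Z(\mathcal H)$ be the space of tuples $(\mathbf v_1,\dots,\mathbf v_k)$ such that
$$D_i\mathbf v_{c(i)}=\sum_ja_{ij}\mathbf v_{c(j)}\quad\text{for all agents }i. \tag{13}$$
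This space is nonzero by iv). It depends only on which views of depth $r$ occur in $\mathcal H$.

We claim that one nonzero tuple satisfies (13) in all test networks. Take $n$ copies of $\mathcal H$, and fix an edge $\{i,j\}$ of its cycle in $\mathcal V_1$. Reconnect the copies of this edge so that copy $l$ of $i$ is joined to copy $l+1$ of $j$, modulo $n$. The result is connected and has the same views. Do the same for another test network $\mathcal H'$, and join the two results by one positive edge inside $\mathcal V_1$. This gives a test network $\mathcal H''$.

The new edge changes the depth-$r$ views of a number of agents that is bounded independently of $n$. For large $n$, all views of $\mathcal H$ and $\mathcal H'$ therefore survive, and
$$Z(\mathcal H'')\subseteq Z(\mathcal H)\cap Z(\mathcal H').$$
If $\mathcal H$ minimises $\dim Z$, it follows that $Z(\mathcal H)\subseteq Z(\mathcal H')$ for every $\mathcal H'$. This proves the claim. Fix such a nonzero tuple.

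Every $\mathbf v_p$ is nonzero. Indeed, suppose that $\mathbf v_p=0$ and $S_{pq}\ne0$. Add to a test network an agent of $\mathcal V_p$ whose only neighbour is in $\mathcal V_q$. Then (13) gives $\mathbf v_q=0$. By irreducibility the whole tuple would vanish.

Now suppose that $\sum_{q:\,S_{pq}\ne0}\alpha_qS_{pq}\mathbf v_q=0$ with $\alpha_q\ge0$, not all zero. In a test network, choose agents $j_q\in\mathcal V_q$. Add two agents $i,i'$ to $\mathcal V_p$, each joined to the $j_q$ with weights $\alpha_qS_{pq}$. By (13), $D_i\mathbf v_p=D_{i'}\mathbf v_p=0$. The vector with $\mathbf x_i=\mathbf v_p$, $\mathbf x_{i'}=-\mathbf v_p$ and all other blocks zero is then an equilibrium, because the effects of $i$ and $i'$ cancel. It is not constant on $\mathcal V_p$, contrary to iv).

Lemma 1 ii) now provides $\mathbf w_p$ with $S_{pq}\mathbf w_p^\top\mathbf v_q>0$ whenever $S_{pq}\ne0$. This proves i). ∎

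**Example 1.** If each row of $S$ has at most $\Delta$ sign changes, polynomials of degree at most $\Delta$ give $\operatorname{srank}S\le\Delta+1$ [1]. Consider ranked clusters, in which each cluster trusts itself and those of higher rank, and distrusts all others. Ordering the clusters by rank gives $\Delta\le3$, so four topics suffice for every $k$.

No fixed number of topics suffices for all patterns. For $B\in\{\pm1\}^{n\times n}$, the pattern
$$S=\begin{bmatrix}I&B\\B^\top&I\end{bmatrix}$$
has sign-rank equal to the least rank of a matrix with the signs of $B$. The lower bound holds because $B$ is a submatrix. For the upper bound, normalise the vectors of a factorisation and take $\mathbf w_p=\mathbf v_p$. A Hadamard matrix $B$ therefore requires at least $\sqrt n$ topics, by Forster's bound [11]. Deciding whether three topics suffice is NP-hard, since it is NP-hard to decide whether $B$ has sign-rank at most three (see [2, Sec. 2.3]).

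## V. Time-varying weights and clustering balance

Call a realisation *symmetric* if $g_{pq}=g_{qp}$ for all $p,q$. One more term in (4) then gives a counterpart of the convergence theorem for symmetric time-varying consensus [14].

**Theorem 7.** Let a symmetric pattern $S$ have a symmetric realisation. Use the rule (3), at each time, with
$$E_{pq}=\mathbf v_q\mathbf w_p^\top+\mathbf v_p\mathbf w_q^\top Q_p+\kappa\,g_{pq}Q_p. \tag{14}$$
For all $\kappa$ above a threshold that depends only on the realisation, the following holds. Let the weights $a_{ij}(t)=a_{ji}(t)$ be locally integrable and, when nonzero, have the signs prescribed by $S$ for a fixed partition. Suppose that the *persistent* edges, those with $\int_0^\infty|a_{ij}|\,dt=\infty$, form a connected graph on the agents. Then every solution of (1) satisfies
$$\mathbf x_i(t)\to\alpha\mathbf v_{c(i)},\qquad\alpha=\frac1N\sum_j\mathbf w_{c(j)}^\top\mathbf x_j(0).$$

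*Proof.* Put $y_i=\mathbf w_{c(i)}^\top\mathbf x_i$ and $\mathbf e_i=Q_{c(i)}\mathbf x_i$. Symmetry gives $\mathbf w_p^\top E_{pq}=\mathbf w_q^\top$. An edge between $i\in\mathcal V_p$ and $j\in\mathcal V_q$ therefore contributes
$$a_{ij}\big[g_{pq}(y_j-y_i)+\mathbf w_p^\top\mathbf e_j-\mathbf w_q^\top\mathbf e_i\big]\quad\text{to }\dot y_i,$$
$$a_{ij}\big[(y_j-y_i)Q_p\mathbf v_q+Q_p\mathbf e_j-\kappa g_{pq}\mathbf e_i\big]\quad\text{to }\dot{\mathbf e}_i .$$
The first expression is antisymmetric in $i$ and $j$, so $\sum_iy_i$ is constant.

Let $\xi$ collect all the $y_i$ and $\mathbf e_i$. Write the dynamics as $\dot\xi=\sum_{\{i,j\}}|a_{ij}(t)|B_{ij}\xi$, with constant maps $B_{ij}$ indexed by the pairs that $S$ allows. Put
$$V_{ij}(\xi)=(y_i-y_j)^2+\|\mathbf e_i\|^2+\|\mathbf e_j\|^2.$$
If $V_{ij}(\xi)=0$, then $B_{ij}\xi=0$. For a constant $C$ that depends only on the realisation,
$$\xi^\top B_{ij}\xi\le-|g_{pq}|\big[(y_i-y_j)^2+\kappa\|\mathbf e_i\|^2+\kappa\|\mathbf e_j\|^2\big]+C\big[|y_i-y_j|(\|\mathbf e_i\|+\|\mathbf e_j\|)+\|\mathbf e_i\|\|\mathbf e_j\|\big].$$
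For large $\kappa$, the right side is at most $-\frac12|g_{pq}|V_{ij}(\xi)$. Hence $\|\xi(t)\|$ is nonincreasing, and the trajectory has a limit point $\xi^*$.

Let $a(t)$ be the sum of $|a_{ij}(t)|$ over the pairs with $V_{ij}(\xi^*)>0$. For every other pair, $B_{ij}\xi=B_{ij}(\xi-\xi^*)$, so that pair does not increase $\|\xi-\xi^*\|$. In a small ball around $\xi^*$ there are thus constants $C_1,C_2>0$ such that, for almost every $t$,
$$\tfrac{d}{dt}\|\xi\|^2\le-C_1a(t),\qquad\tfrac{d}{dt}\|\xi-\xi^*\|^2\le C_2a(t).$$
So the function
$$W=\|\xi-\xi^*\|^2+\frac{C_2}{C_1}\big(\|\xi\|^2-\|\xi^*\|^2\big)$$
is nonincreasing while the trajectory is in the ball. Along the trajectory, $W\ge\|\xi-\xi^*\|^2$, and $W$ tends to zero along a sequence of times. Hence the trajectory eventually stays in the ball and converges to $\xi^*$.

The first differential inequality now gives $\int_0^\infty a\,dt<\infty$, so $V_{ij}(\xi^*)=0$ on every persistent edge. By connectedness, all $\mathbf e_i$ tend to zero and all $y_i$ have a common limit. This limit is their conserved average. ∎

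**Corollary 8.** Let $S=2I-\mathbf 1\mathbf 1^\top$ be the pattern of clustering balance with $k\ge2$ clusters.

i) The conditions of Theorem 6 hold if and only if $m\ge\min\{k-1,3\}$. Theorem 7 applies for all these $m$.

ii) Condition iv) of Theorem 6 can be met with symmetric matrices $D_i$ if and only if $m\ge k-1$.

*Proof.* i) The sign-rank of this pattern is known (see [2, Claim 3] for $k\geq 4$). We include the argument because we need symmetric realisations. The unit vectors pointing to the vertices of a regular simplex, with $\mathbf w_p=\mathbf v_p$, give one in $\mathbb R^{k-1}$. In $\mathbb R^3$, take
$$\mathbf v_q=[1,\ q,\ q^2]^\top,\qquad\mathbf w_p=[1-2p^2,\ 4p,\ -2]^\top,$$
so that $g_{pq}=1-2(p-q)^2$. For larger $m$, append zero coordinates.

If $k\ge3$, then $m=1$ is impossible, since three numbers cannot have pairwise opposite signs. If $k\ge4$ and $m=2$, there is a nontrivial linear relation among $\mathbf v_1,\mathbf v_2,\mathbf v_3$. Up to an overall sign, either all its coefficients are nonnegative, or exactly one, say the $p$th, is positive. Applying $\mathbf w_4^\top$ in the first case and $\mathbf w_p^\top$ in the second gives a contradiction.

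ii) For the simplex, the matrices (14) are symmetric. Conversely, if the $D_i$ are symmetric and consensus is reached, then $\mathcal M$ is positive semidefinite. Take the tuple found in the proof of Theorem 6. Add to a test network an agent $i\in\mathcal V_p$ with a single edge, of weight $-1$, to $\mathcal V_q$. The vector $\mathbf x$ with $\mathbf x_i=\mathbf v_p$ and all other blocks zero is not constant on $\mathcal V_p$, so it is not in $\ker\mathcal M$. By (13),
$$0<\mathbf x^\top\mathcal M\mathbf x=-\mathbf v_p^\top\mathbf v_q.$$
At most $m+1$ vectors of $\mathbb R^m$ can have pairwise negative inner products, so $k\le m+1$. ∎

For this pattern, test networks contain $k$ pairwise hostile agents. The undirected lower bounds therefore remain valid if, as in [9], the partition must have the least possible number of clusters. Part ii) shows that, for $k\ge5$, a finite-horizon design with three topics must leave the positive semidefinite framework of [8], [9].

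**Example 2.** Let $k=3$, $m=2$ and $\mathbf w_p=\mathbf v_p$, with
$$\mathbf v_1=\tfrac12[\sqrt3,\ -1]^\top,\qquad\mathbf v_2=[0,\ 1]^\top,\qquad\mathbf v_3=\tfrac12[-\sqrt3,\ -1]^\top.$$
Let $e_i,e_j$ be the coordinates of $\mathbf e_i,\mathbf e_j$ along suitably oriented unit normals to $\mathbf v_{c(i)},\mathbf v_{c(j)}$. For a hostile edge,
$$-\xi^\top B_{ij}\xi=\tfrac12\big[y_i-y_j-\sqrt3(e_i-e_j)\big]^2+\tfrac{\kappa-3}2(e_i^2+e_j^2)+4e_ie_j.$$
For a friendly edge, it equals $(y_i-y_j)^2+\kappa(e_i^2+e_j^2)-2e_ie_j$. When $\kappa>7$, both dominate a positive multiple of $V_{ij}$, which is all that the proof of Theorem 7 needs. With $\kappa=8$, the rule reads
$$D_i=\mathbf h_i\mathbf v_p^\top+\mathbf v_p\mathbf h_i^\top+(\mathbf v_p^\top\mathbf h_i)\big(8I-9\mathbf v_p\mathbf v_p^\top\big),\qquad i\in\mathcal V_p .$$
On every connected undirected clustering balanced network with three clusters, the opinions on the first topic converge to $(b,0,-b)$, cluster by cluster. Here $b\ne0$ for almost every initial condition. One auxiliary topic thus yields both the tripartite consensus and the sign consensus of [9], with no further assumption on the graph or its weights.

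## VI. Conclusions

For strongly connected signed networks with constant stubbornness matrices, the number of topics that an anonymous rule needs in order to achieve $k$-partite consensus on all networks of a given pattern is the sign-rank of that pattern. Structural balance is the case of one topic. Clustering balance needs two topics for three clusters, and three topics for any larger number.

The lower bounds concern designs that work on a whole family of networks, or for all timings as in Theorem 5 c). A centralised design for one undelayed network may use fewer topics, as [9] shows. The bounds also use networks whose clusters need not be internally connected, and they do not cover nonlinear, opinion-dependent stubbornness. Two questions remain open here: how the threshold changes when every cluster is internally connected, and how many topics are needed on directed networks with time-varying weights.
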